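# THE DEGREE OF NONLINEARITY NEEDED BY NONNEGATIVE ESTIMATORS OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

An estimator has degree $m$ if it is a sum of terms each involving at most $m$ of the $n$ observations. Consider densities $f$ with $f^{(r)}$ in a ball of $L^t$, where $r\ge3$ and $1<t\le\infty$, and put $s=r-1/t$. This note shows that the minimax mean squared error, uniform on the line, of nonnegative estimators of degree $m$ has exact order $n^{-2s/(2s+1)}+(nm^2)^{-4/5}$. The exact order is also found, for $m\ge\log n$, when the estimator and its first $p$ derivatives jointly estimate $f,\dots,f^{(p)}$, $1\le p<r$. Bounded degree suffices for the rate of signed kernels if and only if $s<5p+2$. The estimators are not required to integrate to one.

## 1. Introduction

Bhattacharya (1967) and Schuster (1969) estimated $f^{(p)}$ by differentiating a kernel estimator of the density $f$. Singh (1977) used kernels with vanishing moments and obtained the mean squared error (MSE)

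$$\rho_p=n^{-2(s-p)/(2s+1)},\qquad s=r-1/t,$$

when $f^{(r)}\in L^t$. He remarked that possibly negative density estimates are the price of such rates.

Among kernel estimators he is right, since a nonnegative kernel cannot improve on $n^{-4/5}$. Among all estimators of $f$ there is no price, since one can take the positive part. This note determines how far from linear a nonnegative estimator must be to reach Singh's rates.

Say that an estimator has *degree $m$* (meaning at most $m$) if, for each $x$,

$$T(x)=\sum_{I\subset\{1,\dots,n\},\ |I|\le m}T_I(x;X_i,\ i\in I).$$

Call it *nonnegative* if $T(x)\ge0$ for every $x$ and every sample. The terms $T_I$ may have either sign. Kernel and orthogonal series estimators with nonrandom tuning have degree one. A polynomial of degree $m$ in any number of them has degree $m$, and so does any $U$- or $V$-statistic of order $m$.

Fix an integer $r\ge3$, $1<t\le\infty$, $L>0$ and an integer $0\le p<r$. Let $\mathscr F$ be the class of densities on the line with $f^{(r-1)}$ locally absolutely continuous and $\|f^{(r)}\|_{L^t}\le L$. Estimators are jointly Borel and, if $p\ge1$, are $p$ times continuously differentiable in $x$. Put

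$$R_p(T)=\sup_{f\in\mathscr F}\ \max_{0\le j\le p}\ \sup_x E\{T^{(j)}(x)-f^{(j)}(x)\}^2,$$

and let $R_p(n,m)$ be the infimum of $R_p(T)$ over nonnegative estimators of degree $m$. We prove that, uniformly in $m$,

$$R_0(n,m)\asymp\rho_0+\Big(\frac1{nm^2}\Big)^{4/5}\qquad(m\ge1),\tag{1.1}$$

$$R_p(n,m)\asymp\rho_p+\Big(\frac{\log^3n}{nm^2}\Big)^{4/5}\qquad(p\ge1,\ m\ge\log n).\tag{1.2}$$

Thus the barrier $n^{-4/5}$ holds at every fixed degree, and Singh's rate for $f$ needs degree of order $n^{(s-2)/(8s+4)}$. For $p\ge1$ the degree needed is bounded if $s<5p+2$, and is of exact order $n^{(s-5p-2)/(8s+4)}(\log n)^{3/2}$ otherwise.

In what follows $X_1,\dots,X_n$ are independent with density $f\in\mathscr F$, and $|Y|_q=(E|Y|^q)^{1/q}$. Positive constants $c,C$ depend only on $r,t,L,p$ unless otherwise stated, and $n$ is assumed to exceed such a constant. We write $a\asymp b$ for $cb\le a\le Cb$.

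## 2. Known results

The functions $f,\dots,f^{(r-1)}$ are bounded uniformly over $\mathscr F$. Indeed, on any unit interval $f$ is a polynomial of degree less than $r$ plus a Taylor remainder whose derivatives of order less than $r$ are bounded by $L$. The polynomial has $L^1$ norm at most $1+L$ there.

Fix a $C^\infty$ kernel $K$ supported in $(0,1)$, with $\int K=1$ and $\int y^iK(y)\,dy=0$ for $1\le i<r$. Put

$$S(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big),\qquad h=n^{-1/(2s+1)}.$$

For $j<r$, the derivative $S^{(j)}$ is one of Singh's estimators of $f^{(j)}$.

**THEOREM 2.1** (Singh (1977)). *Uniformly in $x$ and $f\in\mathscr F$, $|ES^{(j)}(x)-f^{(j)}(x)|\le Ch^{s-j}$ for $0\le j<r$. Moreover $R_p(S)\le C\rho_p$.*

**THEOREM 2.2** (cf. Farrell (1972), Wahba (1975), Stone (1980)). *Every estimator satisfies $R_p(T)\ge c\rho_p$.*

For the present class this is the usual two-point bound. Take a smooth density $f_0$ with $f_0(0)>0$ and $\|f_0^{(r)}\|_{L^t}\le L/2$. Let $f_1=f_0+ch^s\psi(\cdot/h)$, where $\psi\in C_c^\infty$, $\int\psi=0$ and $\psi^{(p)}(0)=1$. Then $f_1\in\mathscr F$, $n\int(f_1-f_0)^2/f_0\le C$, and the $p$th derivatives at zero differ by $ch^{s-p}$.

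The rate $n^{-4/5}$ for nonnegative kernels goes back to Rosenblatt (1956). The closest work to ours is that of Terrell and Scott (1980), who passed this rate with a nonnegative ratio of powers of two kernel estimators. Jones, Linton and Nielsen (1995) did so by a multiplicative correction, and Gajek (1986) by shifting and truncating. These estimators are not polynomials in the empirical measure. We know of no earlier lower bound that exploits nonnegativity for general estimators of degree two or more.

Lower bounds for estimators of restricted degree, based on orthogonal expansions, appear in other models in Schramm and Wein (2022). Reducing a degree bound to an inequality for polynomials in one variable is familiar from Nisan and Szegedy (1994).

We use three classical facts about a polynomial $Q$ of degree at most $d$ (see DeVore and Lorentz (1993), Chapter 4). If $|Q|\le1$ on $[0,1]$, Markov's inequality gives $|Q'|\le2d^2$ there. Under the same condition, Bernstein's growth inequality gives $|Q(z)|\le e^{d\beta}$ for complex $z$, where $\beta\ge0$ and $\cosh\beta=|z|+|1-z|$. Since $|z|+|1-z|\le1+2|z|\le\cosh(2|z|^{1/2})$, it follows that

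$$|Q(z)|\le e^{2d|z|^{1/2}}\max_{[0,1]}|Q|.\tag{2.1}$$

Finally, expansion in Legendre polynomials gives

$$\max_{[0,1]}Q^2\le(d+1)^2\int_0^1Q^2.\tag{2.2}$$

We also use Bernstein's probability inequality and its moment form (Boucheron, Lugosi and Massart (2013), Chapter 2). If $\bar Y$ is the mean of $n$ i.i.d. variables bounded by $b$ and with variance at most $v$, then

$$|\bar Y-E\bar Y|_q\le C\{(qv/n)^{1/2}+qb/n\},\qquad q\ge2.\tag{2.3}$$

Since $(nh)^{-1/2}=h^s$, this and Theorem 2.1 give

$$|S^{(j)}(x)-f^{(j)}(x)|_q\le Cq^{1/2}h^{s-j},\qquad0\le j<r,\quad2\le q\le nh.\tag{2.4}$$

## 3. Nonnegative estimators of degree $m$ and their rates

The lower bound rests on the following idea. Near the point of estimation take $f$ to be a parabola. While the parabola is well above zero, a narrow bump at its vertex hardly changes $ET$. Since $ET$ is a polynomial in the height of the parabola, this remains true when the vertex is lowered slightly below zero. The bump then makes the function a density again, so $ET\ge0$, whereas extrapolation makes $ET$ negative.

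**THEOREM 3.1.** *There are constants $\eta_0,C_0,C$ with the following property. Let $T$ be nonnegative of degree $m$, let $\sigma^2=R_p(T)$, and let $0<\eta\le\min(\eta_0,1/m)$. Put*

$$\gamma_k=(C_0nm^2\eta^5/k^3)^{k/2},\qquad\Gamma=\sum_{k=1}^m\gamma_k.$$

*Then*

$$\eta^2\le C\sigma(1+\Gamma).\tag{3.1}$$

*If $p\ge1$, then also*

$$\eta^2\le C\sigma(1+m\eta^{1/2}\Gamma).\tag{3.2}$$

**PROOF.** We may assume $\sigma<\infty$.

*The densities.* Let $0\le\phi\le1$ be smooth, equal to one on $[-1,2]$, and supported in $[-2,3]$. Let $g$ be a $C_c^\infty$ density that vanishes on $(-\infty,3]$, is positive on $[4,5]$, and has $\|g^{(r)}\|_{L^t}\le L/2$. A sufficiently dilated bump will do. Define

$$f_{u,v}(y)=a\phi(y)\{u+(y-v)^2\}+\Big(1-a\int\phi(z)\{u+(z-v)^2\}\,dz\Big)g(y).$$

Fix $a>0$ so small that, for $|u|\le1$ and $0\le v\le1$, the coefficient of $g$ is at least $1/2$ and $\|f_{u,v}^{(r)}\|_{L^t}\le L$. Then $f_{u,v}\in\mathscr F$ for $u,v\in[0,1]$.

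Take $\eta_0\le1/4$ and let $M=\lfloor1/(2\eta)\rfloor$, so that $M\ge1/(4\eta)$. For $1\le j\le M$ put

$$y_j=(2j-1)\eta,\qquad B_j=(y_j-\eta,y_j+\eta),\qquad\psi_j=a\eta^2(1_{B_j}-1_{B_j+4}).$$

The $\psi_j$ have integral zero, and $\psi_j\psi_l=0$ for $j\ne l$. The function $f_{-\eta^2,y_j}$ is negative only on $B_j$, where it is at least $-a\eta^2$. Hence, if $\eta_0$ is small,

$$f_{-\eta^2,y_j}+\psi_j\ \text{ is a probability density.}\tag{3.3}$$

*The polynomials.* For $x\in[0,1]$ write

$$P_x(f)=\int T(x;x_1,\dots,x_n)\prod_i f(x_i)\,dx_1\cdots dx_n.$$

Every function substituted below is bounded in absolute value by a multiple of $f_{1,0}$, so all the integrals converge absolutely.

The function $f_{u,v}+\tau\psi_j$ equals $f_{0,0}$ plus a combination, with coefficients $u,v,v^2,\tau$, of functions of integral zero. Expand the product in $P_x$ accordingly. Any term with $m+1$ factors of integral zero vanishes. To see this, write each such factor as a multiple of a difference of two densities. The term becomes an integral of the mixed difference of $T(x)$ in $m+1$ observations, and that difference is identically zero. Therefore

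$$P_x(f_{u,v}+\tau\psi_j)=b_0(x,u,v)+\sum_{k=1}^mb_{kj}(x,u,v)\tau^k.$$

Here $b_0$ is a polynomial of degree at most $m$ in $u$. Each $b_{kj}$ is a polynomial of degree at most $m-k$ in $u$ and at most $2m$ in $v$.

For $u\in[0,1]$, the quantity $b_0(y_j,u,y_j)-au$ is a bias of $T(y_j)$, so its absolute value is at most $\sigma$. By (2.1) and $m\eta\le1$, its value at $u=-\eta^2$ is at most $e^2\sigma$. By (3.3) and $T\ge0$, we have $P_{y_j}(f_{-\eta^2,y_j}+\psi_j)\ge0$. Writing $\beta_{kj}(x,v)=b_{kj}(x,-\eta^2,v)$, we obtain

$$a\eta^2\le e^2\sigma+\sum_{k=1}^m|\beta_{kj}(y_j,y_j)|,\qquad1\le j\le M.\tag{3.4}$$

*The coefficients.* Let $0<u\le1$ and $0\le v\le1$, and take expectations under $f=f_{u,v}$. On $[0,1]\cup[4,5]$ we have $f\ge cu$. Put $\xi_j=\psi_j/f$, with $0/0=0$, and

$$e_{kj}=\sum_{|I|=k}\ \prod_{i\in I}\xi_j(X_i).$$

Since $E\xi_j(X_1)=0$ and $\xi_j\xi_l=0$ for $j\neq l$, the variables $e_{k1},\dots,e_{kM}$ are centered and orthogonal. Also

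$$Ee_{kj}^2=\binom nk\Big(\int\psi_j^2/f\Big)^k\le\frac{(Cn\eta^5/u)^k}{k!},\qquad b_{kj}(x,u,v)=E[\{T(x)-f(x)\}e_{kj}].$$

Bessel's inequality now gives

$$u^k\sum_jb_{kj}(x,u,v)^2\le\sigma^2(Cn\eta^5)^k/k!,\qquad0\le u\le1.\tag{3.5}$$

The left side is a polynomial in $u$ of degree at most $2m$. By (2.1), on the complex circle $|u|=(k/m)^2$ its modulus is at most $e^{4k}$ times the right side. Divide by $u^k$ and apply the maximum principle. The closed disc contains $-\eta^2$, and $k!\ge(k/e)^k$. Hence, for a suitable $C_0$,

$$\sum_j\beta_{kj}(x,v)^2\le\sigma^2\gamma_k^2,\qquad x,v\in[0,1].\tag{3.6}$$

Together with (3.4), this proves (3.1).

*The case $p\ge1$.* Minkowski's inequality gives

$$|(T-f)(x)-(T-f)(x')|_2\le\sigma|x-x'|.$$

Repeating the proof of (3.6) with this difference in place of $T(x)-f(x)$ yields

$$\sum_j\{\beta_{kj}(x,v)-\beta_{kj}(x',v)\}^2\le\sigma^2\gamma_k^2|x-x'|^2.$$

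So for each $v$ the functions $\beta_{kj}(\cdot,v)$ are Lipschitz, and $\sum_j(\partial_x\beta_{kj})^2\le\sigma^2\gamma_k^2$ for almost every $x$. Any Lipschitz function $F$ satisfies

$$\max_{[0,1]}F^2\le2\int_0^1(F^2+F'^2).\tag{3.7}$$

It follows that $\sum_j\beta_{kj}(y_j,v)^2\le4\sigma^2\gamma_k^2$ for every $v\in[0,1]$. Applying (2.2) in $v$ to each summand gives

$$\sum_j\beta_{kj}(y_j,y_j)^2\le36m^2\sigma^2\gamma_k^2.$$

Average (3.4) over $j$ and use the Cauchy–Schwarz inequality. The result is $a\eta^2\le\sigma(e^2+6mM^{-1/2}\Gamma)$, which proves (3.2). □

We next construct an estimator that matches (3.1). Fix a symmetric $C^\infty$ density $G$ supported in $[-1,1]$, and put $G_\eta=\eta^{-1}G(\cdot/\eta)$. The estimator

$$A(x)=n^{-1}\sum_{i=1}^nG_\eta(x-X_i)$$

is nonnegative and has bias at most $C\eta^2$ in absolute value.

Let $H=2\sup_{f\in\mathscr F}\sup_xf(x)$. For an odd positive integer $\nu$, define polynomials $w$ and $\pi$ by

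$$w(H\sin^2\theta)=\frac{\sin\nu\theta}{\nu\sin\theta},\qquad\pi(z)=\frac{1-w(z)}z.$$

Thus $w$ has degree $(\nu-1)/2$ and $w(0)=1$. It is a Chebyshev residual polynomial known from iterative regularization (Engl, Hanke and Neubauer (1996), Chapter 6). Define

$$U=A\{1-\tfrac12(A-S)\pi(A)\}^2.\tag{3.8}$$

This estimator is nonnegative and has degree $\nu$. Expanding the square gives

$$U=S+(A-S)w(A)+\tfrac14(A-S)^2A\,\pi(A)^2.\tag{3.9}$$

The factor $w(A)$ damps the noise of $A$ except where $f$ is of order $\nu^{-2}$ or less, and there the noise is already small.

**THEOREM 3.2.** *Let $2\le q\le2\log n$, $\eta=\{q/(n\nu^2)\}^{1/5}$ and $\delta=\eta^2$. If*

$$\delta\ge q^{1/2}h^s,\tag{3.10}$$

*then $|U(x)-S(x)|_q\le C\delta$ for all $x$ and all $f\in\mathscr F$.*

**PROOF.** Since $h^s\ge n^{-1/2}$, condition (3.10) gives

$$\eta\ge n^{-1/4},\qquad\nu^2\le qn^{1/4},\qquad\nu^2\delta=q/(n\eta^3)\le1.\tag{3.11}$$

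Put $\omega(z)=(1+\nu^2z)^{-1/2}$. On $[0,H]$,

$$|w(z)|\le\min\{1,\ H^{1/2}/(\nu z^{1/2})\}\le C\omega(z).$$

Markov's inequality gives $|\pi|\le\nu^2/H$ there, and therefore

$$z\pi(z)^2\le\min(2\nu^2/H,\ 4/z)\le C\nu^2\omega(z)^2.$$

Suppress $x$ and let $Y=|A-S|\,\omega(A)$. By (3.9),

$$|U-S|\le C(Y+\nu^2Y^2)\quad\text{on }\{A\le H\}.\tag{3.12}$$

Let $\bar A=EA$ and $V=|A-\bar A|\,\omega(\bar A)$. The variables $G_\eta(x-X_i)$ are bounded by $C/\eta$ and have variance at most $C\bar A/\eta$. Since $q/(n\eta)=\nu^2\delta^2$, inequality (2.3) gives

$$|A-\bar A|_{4q}\le C(\nu\delta\bar A^{1/2}+\nu^2\delta^2).$$

By (3.11), $|V|_{4q}\le C\delta$. Next,

$$\Big|\frac1{\omega(\bar A)}-\frac1{\omega(A)}\Big|=\frac{\nu^2|A-\bar A|}{1/\omega(\bar A)+1/\omega(A)}\le\nu^2V.$$

As $\omega(A)\le1$, this implies $\omega(A)/\omega(\bar A)\le1+\nu^2V$. Hence

$$Y\le V+\nu^2V^2+|\bar A-f|+|S-f|.$$

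By (2.4), (3.10) and (3.11), $|Y|_{2q}\le C\delta$. The right side of (3.12) thus has $q$-norm at most $C\delta$.

It remains to treat $\{A>H\}$. Since $\bar A\le H/2$, Bernstein's inequality bounds its probability by $e^{-cn\eta}\le\exp(-cn^{3/4})$. For every sample, $A+|S|\le Cn^{1/4}$. Applying (2.1) to $\pi(H\,\cdot)$ and using (3.11), we get $|U-S|\le\exp(Cn^{1/4}\log n)$. This event therefore contributes at most

$$\exp(Cn^{1/4}\log n-cn^{3/4}/q)\le n^{-1}\le\delta$$

to the $q$-norm. □

**THEOREM 3.3.** *Relation (1.1) holds uniformly in $m\ge1$.*

**PROOF.** The lower bound $c\rho_0$ is Theorem 2.2. If $m>n^{1/8}$, then $(nm^2)^{-4/5}\le n^{-1}\le\rho_0$ and nothing more is needed. Otherwise take $\eta=(nm^2)^{-1/5}$. Then $m\eta\le1$ and $\Gamma\le C$, so (3.1) gives $\sigma^2\ge c(nm^2)^{-4/5}$.

For the upper bound use (3.8) with $q=2$. Let $\nu$ be the largest odd integer not exceeding $m$ for which (3.10) holds; $\nu=1$ qualifies because $s>2$. Either $\nu\ge m/3$, or (3.10) fails for $\nu+2$, which is at most $3\nu$. In both cases $\delta\le C\{(nm^2)^{-2/5}+h^s\}$. Now apply Theorems 3.2 and 2.1. □

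For derivatives we add to $S$ a smooth polynomial majorant of its negative part. This costs a logarithmic factor, and (3.2) shows that the factor is necessary.

**THEOREM 3.4.** *Let $1\le p<r$. Relation (1.2) holds uniformly in $m\ge\log n$. Its lower bound holds for all $m\ge1$.*

**PROOF.** *Lower bound.* Since $2(s-p)/(2s+1)<1$, there is $\alpha\in(0,1/8)$ such that the second term in (1.2) is at most $\rho_p$ whenever $m>n^{1/8-\alpha}$. By Theorem 2.2 we may thus assume $m\le n^{1/8-\alpha}$. Take

$$\eta^5=c_1\log^3n/(nm^2),\qquad0<c_1\le1.$$

Then $m\eta^{1/2}\le n^{-\alpha/2}$, so Theorem 3.1 applies. With $z=(C_0c_1)^{1/3}\log n$,

$$\Gamma=\sum_{k=1}^m(z/k)^{3k/2}\le\Big(\sum_{k\ge1}z^k/k!\Big)^{3/2}\le e^{3z/2}.$$

Fix $c_1$ so small that this is at most $n^{\alpha/2}$. Then (3.2) gives $\sigma^2\ge c\eta^4$.

*Upper bound.* Let $k=\lfloor\frac12\log n\rfloor$ and $q=4k$. Let $\nu$ be the largest odd integer not exceeding $m/(2k)$ for which (3.10) holds. Again $\nu=1$ qualifies, and as before

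$$\delta\le C\big[\{\log^3n/(nm^2)\}^{2/5}+h^s(\log n)^{1/2}\big].\tag{3.13}$$

Put $W=U-S$. By Theorem 3.2, $|W(y)|_{4k}\le C_1\delta$ for all $y$, with $C_1\ge1$. Set $\varepsilon=C_1\delta n^{1/(2k)}$, so that $\delta\le\varepsilon\le C\delta$.

Fix a smooth $\zeta\ge0$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Define

$$T(x)=S(x)+2\varepsilon+\varepsilon\sum_{i\in\mathbb Z}\zeta(x-i/n)\{W(i/n)/\varepsilon\}^{2k}.\tag{3.14}$$

This estimator is smooth in $x$ and has degree $2k\nu\le m$.

To see that $T\ge0$, choose $i$ with $|x-i/n|\le1/n$. For every sample $|S'|\le Ch^{-2}$, and $Cn^{-1}h^{-2}=Ch^{2s-1}\le h^s\le\varepsilon$. Since $U\ge0$,

$$S(x)\ge S(i/n)-\varepsilon\ge-W(i/n)-\varepsilon\ge-2\varepsilon-\varepsilon\{W(i/n)/\varepsilon\}^{2k}.$$

All terms of the sum in (3.14) are nonnegative, so $T(x)\ge0$.

Each variable $\{W(i/n)/\varepsilon\}^{2k}$ has $2$-norm at most $1/n$. At most $4n+1$ of them enter $T^{(j)}(x)$, and differentiation of the sum acts only on $\zeta$. Therefore $|T^{(j)}(x)-S^{(j)}(x)|_2\le C\delta$ for $j\le p$. Since $p\ge1$, we have $h^{2s}\log n\le\rho_p$. The result follows from (3.13) and Theorem 2.1. □

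At fixed degree the following bounds do not match, but both exponents tend to $4/5$ as $m$ grows. That is enough to locate the threshold.

**THEOREM 3.5.** *Let $1\le p<r$, fix $m$, and allow the constants to depend on $m$. Then*

$$R_p(n,m)\ge c\{\rho_p+n^{-4m/(5m+1)}\}.$$

*If $m$ is even, then*

$$R_p(n,m)\le C\{\rho_p+n^{-4m/(5m+2)}\}.$$

**PROOF.** For the lower bound take $\eta=n^{-m/(5m+1)}$. Then $n\eta^5=\eta^{-1/m}$, so $\Gamma\le C\eta^{-1/2}$. Apply (3.2) and Theorem 2.2.

For the upper bound suppose first that $s\le3$, so that $s-p\le2$. Use $A$ with $\eta=h$. For $j\le p$, its $j$th derivative has bias $O(h^{\min(2,s-j)})$ and variance $O(h^{2(s-j)})$. Hence $R_p(A)\le C\rho_p$.

Now let $s>3$, so that $r\ge4$. Take $\eta=n^{-m/(5m+2)}$ and $\delta=\eta^2$. Then $\eta\le n^{-1/6}\le h$ and $(n\eta)^{-1/2}=\delta\eta^{1/m}$. Put

$$D=A-G_\eta*S=(A-EA)-G_\eta*(S-f).$$

By (2.3), (2.4) and Minkowski's inequality, uniformly in $y$,

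$$|D(y)|_{2m}+|\eta D'(y)|_{2m}\le C\delta\eta^{1/m},\qquad|S''(y)|_4+|S'''(y)|_4\le C.\tag{3.15}$$

With $\zeta$ as above, define

$$Z_1(x)=\frac{2^m}{\eta\delta^m}\int\zeta(x-y)\{D(y)^m+(\eta D'(y))^m\}\,dy,$$

$$Z_2(x)=2\int\zeta(x-y)\{S''(y)^2+S'''(y)^2\}\,dy.$$

From $|D(x)|\le\eta^{-1}\int_x^{x+\eta}(|D|+\eta|D'|)$ and Jensen's inequality, $\{D(x)/\delta\}^m\le Z_1(x)$. By (3.7), $S''(y)^2\le Z_2(x)$ for $|y-x|\le1$. Using the symmetry of $G$ for the second bound, we get

$$|D|\le\delta(1+Z_1),\qquad|G_\eta*S-S|\le\delta(1+Z_2).$$

Consequently $T=S+\delta(2+Z_1+Z_2)$ satisfies $T\ge A\ge0$, and it has degree $m$. Differentiating $\zeta$ and using (3.15) gives $|Z_1^{(j)}(x)|_2+|Z_2^{(j)}(x)|_2\le C$ for $j\le p$. Thus $R_p(T)\le C(\rho_p+\delta^2)$. □

Say that a sequence of degrees $m_n$ *suffices* if $R_p(n,m_n)=O(\rho_p)$.

**COROLLARY 3.5.1.** *A bounded sequence of degrees suffices if and only if $s<5p+2$. More precisely:*

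(i) *If $p=0$, then $m_n$ suffices if and only if $\liminf m_n/n^{(s-2)/(8s+4)}>0$.*

(ii) *If $p\ge1$ and $s\ge5p+2$, then $m_n$ suffices if and only if*

$$\liminf\frac{m_n}{n^{(s-5p-2)/(8s+4)}(\log n)^{3/2}}>0.$$

(iii) *If $p\ge1$ and $s<5p+2$, put $\kappa=(s-p)/(5p+2-s)$. Then degree $2\lceil\kappa\rceil$ suffices, and no fixed degree smaller than $\kappa$ does.*

**PROOF.** For (i) and (ii), compare the two terms in (1.1) and (1.2). The condition in (ii) implies $m_n\ge\log n$ eventually, and the lower bound of Theorem 3.4 holds for all $m$. For (iii), apply Theorem 3.5 and note that, for $i=1,2$,

$$\frac{4m}{5m+i}\ge\frac{2(s-p)}{2s+1}\quad\text{if and only if}\quad m\ge i\kappa.\qquad\square$$

For example, let $p=1$ and $t=\infty$. Singh's rate is attained by a nonnegative estimator of degree $2$ when $r=4$, of degree $4$ when $r=5$, and of degree $10$ when $r=6$. The degree needed has exact order $(\log n)^{3/2}$ when $r=7$, and $n^{1/68}(\log n)^{3/2}$ when $r=8$.

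## 4. Some concluding remarks

The proof of Theorem 3.1 uses the risk only on the two-parameter family $f_{u,v}$ of $C_c^\infty$ densities. The obstruction is therefore not caused by limited smoothness.

At fixed degree it is not caused by zeros of the true density either. Suppose the risk is controlled only for $1/2\le u\le1$, where $f_{u,v}\ge a/2$ on $[0,1]$. Take $\eta=n^{-1/5}$. Apply (2.1), rescaled to $[1/2,1]$, to the bias and to $\sum_jb_{kj}^2$ as bounded in (3.5). Then (3.4) still gives $\sigma^2\ge C^{-m}n^{-4/5}$.

The risk $R_p$ includes the lower derivatives because otherwise one could make $S$ nonnegative by adding a large constant. A support condition serves the same purpose. Restrict $\mathscr F$ to densities supported in $[-b,b]$, with $b$ fixed and large enough to include those used in the lower bounds, and require $T$ to vanish outside $[-b-1,b+1]$. Theorems 3.3–3.5 then hold for the MSE of $T^{(p)}$ alone, with constants depending on $b$. Indeed, repeated integration bounds the errors of the lower derivatives by that of the $p$th. For the upper bounds, multiply our estimators by a smooth nonnegative cutoff equal to one on $[-b,b]$.

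Two questions are not settled here. One is the exact order of $R_p(n,m)$ for general $p\ge1$ and $m<\log n$. The other is the effect of also requiring $\int T=1$: the lower bounds remain valid, but our estimators need not satisfy this condition.

## REFERENCES

[1] BHATTACHARYA, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā Ser. A* **29** 373–382.

[2] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[3] DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[4] ENGL, H. W., HANKE, M. and NEUBAUER, A. (1996). *Regularization of Inverse Problems.* Kluwer, Dordrecht.

[5] FARRELL, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

[6] GAJEK, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* **14** 1612–1618.

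[7] JONES, M. C., LINTON, O. and NIELSEN, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika* **82** 327–338.

[8] NISAN, N. and SZEGEDY, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

[9] ROSENBLATT, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

[10] SCHRAMM, T. and WEIN, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** 1833–1858.

[11] SCHUSTER, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.* **40** 1187–1195.

[12] SINGH, R. S. (1977). Improvement on some known nonparametric uniformly consistent estimators of derivatives of a density. *Ann. Statist.* **5** 394–399.

[13] STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

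[14] TERRELL, G. R. and SCOTT, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8** 1160–1163.

[15] WAHBA, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* **3** 15–29.
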